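# Bootstrapping from the constrained estimator: Necessity of normality in Gaussian models, and shape-restricted regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bootstrap samples generated from a least squares fit with a convex constraint or penalty. For normal errors with known variance we prove a finite sample inequality that holds in every dimension and for every real statistic. If the bootstrap distribution, centered at the observed statistic, is within Kolmogorov distance $\delta$ of the sampling distribution with probability $1-\delta$, then the sampling distribution is within $C\delta$ of a (possibly degenerate) normal law, where $C$ is an absolute constant. When there is a nondegenerate limit law, consistency is equivalent to a common linear expansion of the statistic and its bootstrap version.

We then consider $k$-monotone regression of every order and convex regression in two and three variables. The design is a lattice, the errors are i.i.d. with finite variance, and the true function is smooth with a positive $k$th derivative or positive definite Hessian. At almost every point, the residual bootstrap from the least squares fit is inconsistent and has no nonrandom limit in probability. A smoothed bootstrap gives asymptotically exact confidence intervals at all but a vanishing fraction of the design points. Neither result requires a limit distribution for the estimator.

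## 1. Introduction

Let $Y=\theta+\varepsilon$ be a vector of $n$ noisy observations of an unknown mean $\theta$, and let

$$
M(y)=\mathop{\arg\min}_{\mu\in\mathbb R^n}\bigl\{\tfrac12\|y-\mu\|^2+\operatorname{pen}(\mu)\bigr\},\tag{1.1}
$$

where $\operatorname{pen}$ is a closed proper convex function, possibly taking the value $+\infty$. The least squares estimators (LSEs) of monotone and convex functions have this form, as do the fitted values of the lasso and of trend filtering. To assess an estimator computed from $Y$, it is natural to add fresh noise to $M(Y)$ and recompute it. Under a shape constraint and normal errors, this amounts to bootstrapping from the nonparametric maximum likelihood estimator (NPMLE).

Sen, Banerjee and Woodroofe (2010) examined the corresponding procedure for the Grenander estimator of a decreasing density. They found it inconsistent, and argued, with one step resting on simulation, that the bootstrap distribution has no limit in probability. They also proved that smoothing the NPMLE restores consistency, and they proposed the example as a guide to other nonstandard problems. Their proofs start from the limit process of the estimator. This leaves two questions. For which estimators can bootstrapping from the constrained fit work at all? And what can be done when no limit process is available?

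Many individual failures are known. Kosorok (2008) treats resampling from the empirical distribution for the Grenander estimator, Abrevaya and Huang (2005) the maximum score estimator, Andrews (2000) parameters on a boundary, and Chatterjee and Lahiri (2010) the lasso in fixed dimension. Cattaneo, Jansson and Nagasawa (2020, 2024) and Tran et al. (2026) give consistent alternatives for cube root and monotone problems.

Converse theorems exist under structural assumptions. Giné and Zinn (1989) and Mammen (1992) consider linear statistics, Beran (1997) locally asymptotically normal parametric models, and Dümbgen (1993) and Fang and Santos (2019) directionally differentiable functionals. In the first arXiv version of their 2020 paper, Cattaneo, Jansson and Nagasawa argue heuristically that a normal limit is necessary for bootstrapping an $M$-estimator.

For shape constraints beyond monotonicity, Groeneboom, Jongbloed and Wellner (2001) obtain the limit law of the univariate convex LSE, and Deng, Han and Sen (2020) derive pivotal intervals from it. Balabdaoui and Wellner (2007) study $k$-monotone densities, subject to a conjecture on splines. For convex regression in several variables there are consistency theorems [Seijo and Sen (2011), Lim and Glynn (2012)] and global risk bounds [Kur et al. (2020)]. We know of no pointwise limit theorem for that estimator, and of no asymptotically exact intervals based on it.

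We answer the first question for normal errors with known variance. *For any fit of the form (1.1) and any real statistic, the bootstrap centered at the observed statistic is never more accurate, up to an absolute constant, than the best normal approximation* (Theorem 2.1). Nothing is assumed about the dimension, the mean, the rate of convergence or the smoothness of the statistic. Theorem 2.2 characterizes consistency when there is a nondegenerate limit law. Theorem 2.3 shows that, in that case, a nonrandom bootstrap limit cannot have lighter than normal tails.

We address the second question for $k$-monotone regression, $k\ge1$, and for convex regression in two and three variables. Here the design is a lattice, the regression function is smooth and satisfies the constraint strictly, and the errors are i.i.d. with an unknown law of finite variance. The residual bootstrap from the LSE has no nonrandom limit at almost every point (Theorem 3.1). A smoothed bootstrap gives asymptotically exact intervals at all but $o(n)$ design points (Theorem 4.1). These two theorems do not make a claim about a point chosen in advance.

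Section 2 treats the Gaussian model. Section 3 proves nonconvergence in shape-restricted regression, and Section 4 proves consistency of the smoothed bootstrap. Section 5 discusses the scope of the results. Two technical lemmas are proved in the Appendix.

## 2. The Gaussian model

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm and $d_L$ the Lévy metric. The standard normal distribution function and density are $\Phi$ and $\phi$.

Let $Z$ and $Z^*$ be independent standard normal vectors in $\mathbb R^n$, let $M:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $L$, and put

$$
Y=\theta+Z,\qquad Y^*=M(Y)+Z^*.
$$

For Borel functions $S,T:\mathbb R^n\to\mathbb R$ and a constant $\psi$, let

$$
\Delta=T(Y)-\psi,\qquad \Delta^*=S(Y^*)-T(Y).
$$

Write $H$ for the distribution function of $\Delta$, and $H^*$ for that of $\Delta^*$ given $Y$. The usual bootstrap for a functional $\psi=\varphi(\theta)$ has $S=T=\varphi\circ M$, but the proofs do not need this. Normalizing constants are absorbed in $S$, $T$ and $\psi$. In the proofs we subtract $\psi$ from $S$ and $T$, and so take $\psi=0$.

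A map of the form (1.1) is firmly nonexpansive [Moreau (1965)]:

$$
\|M(y)-M(y')\|^2\le\langle y-y',M(y)-M(y')\rangle .\tag{2.1}
$$

In particular, one may take $L=1$. The residual map $y\mapsto y-M(y)$ also satisfies (2.1).

### 2.1. A comparison inequality

We use two classical facts. The first follows from the Neyman–Pearson lemma: for a Borel set $D$ that is neither null nor conull,

$$
\mu\mapsto\Phi^{-1}\{P(\mu+Z\in D)\}\quad\text{is Lipschitz with constant }1.\tag{2.2}
$$

This fact is also used by Bakry and Ledoux (1996) and by Cohen, Rosenfeld and Kolter (2019).

The second is the Gaussian isoperimetric inequality [Borell (1975), Sudakov and Tsirelson (1978)]: if $P(Y\in B)\ge\Phi(a)$, then the $r$-neighborhood of $B$ has probability at least $\Phi(a+r)$. Hence, for $a\le b$, two sets of probabilities at least $\Phi(a)$ and $1-\Phi(b)$ are at distance at most $b-a$.

**Lemma 2.1.** *Let $G$ be a distribution function, $\eta\ge0$ and $\delta>0$. Suppose that, with probability at least $1-\delta$,*

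$$
G(x-\eta)-\delta\le H^*(x)\le G(x+\eta)+\delta\qquad\text{for all }x.
$$

*Then, for all $x$ and all $\alpha\le\beta$,*

$$
\Phi^{-1}[G(x-\alpha-\eta)-\delta]-\Phi^{-1}[G(x-\beta+\eta)+\delta]
\le L\bigl\{\Phi^{-1}[H(\beta)+\delta]-\Phi^{-1}[H(\alpha)-\delta]\bigr\},
$$

*provided that the four arguments of $\Phi^{-1}$ lie in $(0,1)$.*

*Proof.* Let $B$ be the set of values of $Y$ for which the assumed bounds hold. The sets $B_1=B\cap\{T\le\alpha\}$ and $B_2=B\cap\{T>\beta\}$ have probabilities at least $H(\alpha)-\delta$ and $1-H(\beta)-\delta$. Their distance is therefore at most the quantity in braces.

Put $\Gamma(y)=P\{S(M(y)+Z^*)\le x\}$. This is the value of $H^*(x-T(y))$ when $Y=y$. For $y_1\in B_1$ and $y_2\in B_2$,

$$
\Gamma(y_1)\ge G(x-\alpha-\eta)-\delta,\qquad \Gamma(y_2)\le G(x-\beta+\eta)+\delta .
$$

By (2.2), $\Phi^{-1}\Gamma(y_1)-\Phi^{-1}\Gamma(y_2)\le L\|y_1-y_2\|$. Take the infimum over $y_1$ and $y_2$. ∎

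### 2.2. Distance from normality

Let $\mathcal N$ be the class of normal distribution functions, including point masses.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. If $L\le1$, $\delta>0$ and $P\{\|H^*-H\|_\infty>\delta\}\le\delta$, then*

$$
\inf_{N\in\mathcal N}\|H-N\|_\infty\le C\delta .
$$

*Proof.* We may suppose that $8\delta\le\Phi(-3)$. Define $A\ge3$ by $\Phi(-A)=8\delta$, and let

$$
e(z)=\delta/\phi(z),\qquad q(z)=\inf\{x:H(x)\ge\Phi(z)\}.
$$

For $|z|\le A$, concavity of $\phi\circ\Phi^{-1}$ and Mills' inequality give, respectively,

$$
|\Phi^{-1}[\Phi(z)\pm\delta]-z|\le2e(z),\qquad (1+|z|)e(z)\le 3/8.\tag{2.3}
$$

We show that $q$ is nearly affine. Write $q[I]$ for the increment of $q$ over a closed interval $I$, and $|I|$ for the length of $I$.

*Step 1.* We claim that if $0<z\le A$ and $I,J\subset[-z,z]$, then

$$
|I|\ge|J|+9e(z)\quad\text{implies}\quad q[I]\ge q[J].\tag{2.4}
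$$

Let $I=[a',a]$ and $J=[b,b']$, and suppose that $q[I]<q[J]$. Then $x:=q(a)+q(b)<q(a')+q(b')$, so $x=\beta+\beta'$ for some $\beta<q(a')$ and $\beta'<q(b')$. Either $q(a)\le\beta$ or $q(b)\le\beta'$. Apply Lemma 2.1 to whichever pair is so ordered, with $G=H$ and $\eta=0$. In both cases,

$$
\Phi^{-1}[H(q(a))-\delta]+\Phi^{-1}[H(q(b))-\delta]\le\Phi^{-1}[H(\beta)+\delta]+\Phi^{-1}[H(\beta')+\delta].
$$

Now $H(q(a))\ge\Phi(a)$, $H(q(b))\ge\Phi(b)$, $H(\beta)<\Phi(a')$ and $H(\beta')<\Phi(b')$. These bounds place all four arguments in $(0,1)$. With (2.3) they give $a+b\le a'+b'+8e(z)$, that is, $|I|\le|J|+8e(z)$. This proves (2.4).

*Step 2.* Write $q(z)=c+sz+r(z)$, with $c$ and $s\ge0$ chosen so that $r(\pm3)=0$. Let $\tau=9e(3)\le1$. The interval $[-3,3]$ contains at least $2/\tau$ nonoverlapping intervals of length $2\tau$. The total increment is $6s$, so one of them has increment at most $3s\tau$. By (2.4), every subinterval of length at most $\tau$ has increment at most $3s\tau$.

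It follows that the increments over two subintervals of equal length differ by at most $3s\tau$. This is immediate if the length is at most $\tau$. Otherwise, cut a piece of length $\tau$ from either interval and apply (2.4). Thus

$$
|r(z+t)+r(z-t)-2r(z)|\le3s\tau\qquad\text{whenever }z\pm t\in[-3,3].
$$

The choice $t=3-|z|$ gives $2|r(z)|\le\sup_{[-3,3]}|r|+3s\tau$. Hence $\sup_{[-3,3]}|r|\le3s\tau$. This is a stability argument of the kind introduced by Hyers (1941).

*Step 3.* Let $3<z\le A$ and $t=9e(z)$, so that $\tau\le t\le1$. By (2.4),

$$
q(1-t)-q(0)\le q(z)-q(z-1)\le q(1+t)-q(0).
$$

By Step 2, $|r(z)-r(z-1)|\le st+6s\tau\le63\,s\,e(z)$. Since $e(z-1)\le e(z)/2$, these bounds can be summed until the argument enters $[-3,3]$. Negative $z$ are treated in the same way. So, for an absolute constant $C_1$,

$$
|r(z)|\le C_1s\,e(z),\qquad|z|\le A.
$$

*Step 4.* If $s=0$, then $H$ has an atom of mass at least $1-16\delta$, and the theorem follows. Otherwise let $N(x)=\Phi\{(x-c)/s\}$. Since $\phi(v)\le\phi(z)\exp(|z||v-z|)$, Step 3 and (2.3) give

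$$
|N(q(z))-\Phi(z)|\le C_1\exp(C_1)\,\delta=:C_2\delta,\qquad |z|\le A .
$$

If $V$ is standard normal, then $q(V)$ has law $H$, so $H(x)=P\{N(q(V))\le N(x)\}$. Outside an event of probability $16\delta$, the variable $N(q(V))$ is within $C_2\delta$ of the uniform variable $\Phi(V)$. Therefore $\|H-N\|_\infty\le(C_2+16)\delta$. ∎

### 2.3. Consistency and convergence

Now consider a sequence of problems. The dimension, $\theta$, $M$, $S$, $T$ and $\psi$ may all depend on the index $n$.

**Theorem 2.2.** *Suppose that each $M$ has the form (1.1) and that $\Delta_n$ converges weakly to a nondegenerate law $H$. Then $d_L(H_n^*,H)\to0$ in probability if and only if there are constants $b$ and $s>0$ and nonrandom unit vectors $u_n$ for which*

$$
\Delta_n=b+s\langle u_n,Z\rangle+o_P(1),\qquad\Delta_n^*=b+s\langle u_n,Z^*\rangle+o_P(1).\tag{2.5}
$$

*Proof.* Sufficiency is clear. For necessity, append an independent standard normal coordinate to $Y$, let $M$ leave it unchanged, and add it to both $S$ and $T$. This convolves the sampling and bootstrap distributions with $\Phi$, so their Kolmogorov distance tends to zero in probability. By Theorem 2.1, $H*\Phi$ is normal. Characteristic functions then show that $H$ is normal, with mean $b$ and variance $s^2>0$, say. Return to the original problem and rescale so that $s=1$.

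Fix $x$, and let

$$
\kappa(\mu)=\Phi^{-1}[P\{S(\mu+Z^*)>x\}],\qquad\lambda=\kappa\circ M .
$$

Consistency and tightness of $T(Y)$ give

$$
\lambda(Y)=T(Y)+b-x+o_P(1).\tag{2.6}
$$

So, for large $n$, $\kappa$ is finite and smooth, and $\kappa$ and $\lambda$ are Lipschitz with constant 1 by (2.2). Gaussian concentration and (2.6) imply that $E\lambda(Y)\to2b-x$ and $\operatorname{Var}\lambda(Y)\to1$.

Write $\lambda(Y)=E\lambda(Y)+\langle a,Z\rangle+\zeta$, where $a=E\nabla\lambda(Y)$. The Hermite expansion of $\zeta$ starts at degree two, so

$$
\|a\|^2+E\zeta^2\to1,\qquad\|a\|^2+2E\zeta^2\le E\|\nabla\lambda(Y)\|^2\le1 .
$$

Hence $E\zeta^2\to0$, $\|a\|\to1$ and $E\|\nabla\lambda(Y)-a\|^2\to0$. By (2.6), the vectors $a$ obtained from two values of $x$ differ by $o(1)$. Let $u=u_n$ be $a/\|a\|$ for $x=0$. The first expansion in (2.5) follows.

For the second, let $J$ be the Jacobian of $M$ at $Y$, which exists almost surely, and let $v=\nabla\kappa(M(Y))$. Then $\nabla\lambda(Y)=J^{\mathsf T}v$ and $\|v\|\le1$. By (2.1), $2J-I$ has operator norm at most 1. Therefore

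$$
\|v-J^{\mathsf T}v\|^2\le\|v\|^2-\|J^{\mathsf T}v\|^2=o_P(1),
$$

and $\|v-u\|=o_P(1)$.

Let $D=\{S(Y^*)>x\}$ and $D'=\{\langle u,Z^*\rangle+\lambda(Y)>0\}$. Both events have conditional probability $\Phi(\lambda(Y))$. Differentiating the normal density gives $E(Z^*1_D\mid Y)=\phi(\lambda(Y))v$. Thus

$$
E\bigl\{|\langle u,Z^*\rangle+\lambda(Y)|\,1_{D\triangle D'}\bigm|Y\bigr\}=\phi(\lambda(Y))(1-\langle u,v\rangle)=o_P(1),
$$

and $P(D\triangle D')\to0$. By (2.6), the events $\{S(Y^*)>x\}$ and $\{T(Y)+b+\langle u,Z^*\rangle>x\}$ differ by probability $o(1)$. This holds for every $x$, and $T(Y)+b+\langle u,Z^*\rangle$ is tight. The second expansion follows. ∎

The next result concerns convergence to any nonrandom limit, whether or not it is the correct one.

**Theorem 2.3.** *Suppose that the maps $M$ have a common Lipschitz constant $L<\infty$ and that $\Delta_n$ converges weakly to a nondegenerate law $H$. If $d_L(H_n^*,G)\to0$ in probability for a nonrandom distribution function $G$, then there is a $C<\infty$ for which*

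$$
\min\{G(-t),1-G(t)\}\ge\exp(-Ct^2)\qquad\text{for all large }t.
$$

*Proof.* Choose continuity points $\alpha<\beta$ of $H$ with $0<H(\alpha)\le H(\beta)<1$. Put $w=(\beta-\alpha)/2$ and $D=L\{\Phi^{-1}H(\beta)-\Phi^{-1}H(\alpha)\}$. Apply Lemma 2.1 with $\eta=w/2$ and $x=y+\alpha+\eta$. Letting $n\to\infty$ and then $\delta\to0$ gives

$$
G(y-w)\ge\Phi\{\Phi^{-1}G(y)-D\}
$$

when $G(y)>0$ and $G(y-w)<1$. In the remaining cases this inequality is trivial. Choose $y_0$ with $G(y_0)\ge1/2$. Iteration gives $G(y_0-jw)\ge\Phi(-jD)$ for all $j\ge1$, which proves the bound for the left tail. Change signs to obtain the right tail. ∎

### 2.4. Remarks on the conditions

The restriction $L\le1$ in Theorem 2.1 is sharp. In $\mathbb R^2$, take $\theta=0$, $S(y)=T(y)=y_1+a|y_2|$ and $M(y)=(T(y),0)$. Then $L=(1+a^2)^{1/2}$ and $H^*=H$ exactly, although $H$ is not normal for any $a\ne0$.

The order $\delta$ is also sharp. Take $\theta=0$, $M(y)=(y_1,0)$ and $S(y)=T(y)=y_1+a1\{y_2>\Phi^{-1}(1-\delta)\}$. Then $H^*=H$ with probability $1-\delta$. For small $\delta$ and large $a$, the mixture $H=(1-\delta)\Phi+\delta\Phi(\cdot-a)$ is at distance at least $\delta/2$ from $\mathcal N$.

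As an illustration, let $M$ be a lasso fit, with any design matrix and any nonrandom penalty level. Let $S=T$ be one coefficient of a measurably chosen solution, and let $p$ be the probability that it is zero. Since $H$ has an atom of mass $p$, Theorem 2.1 shows that the bootstrap can attain accuracy $\delta$ only if $\min(p,1-p)\le2C\delta$.

## 3. Nonconvergence of the residual bootstrap

### 3.1. The regression models

Let $\mathcal X=\{1/m,2/m,\dots,1\}^d$ and $n=m^d$, with $m\to\infty$. We observe

$$
Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathcal X .
$$

The errors are i.i.d. from a fixed law $\nu$ with mean zero and variance $\sigma^2\in(0,\infty)$. For the rest of the paper, one of the following is assumed.

- **(A)** $d=1$ and $k\ge1$. The cone $K$ consists of the functions on $\mathcal X$ with nonnegative $k$th differences. The function $f$ is in $C^k[0,1]$, and $f^{(k)}>0$ on $[0,1]$.
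- **(B)** $d\in\{2,3\}$ and $k=2$. The cone $K$ consists of the restrictions to $\mathcal X$ of convex functions on $[0,1]^d$. The function $f$ is in $C^2([0,1]^d)$, and its Hessian is positive definite on $[0,1]^d$.

In both cases $K$ is closed and convex and contains all polynomials of degree less than $k$. Let $\Pi$ be the Euclidean projection onto $K$, so that $\hat f=\Pi Y$ is the LSE. Put

$$
h=n^{-1/(2k+d)},\qquad R=\sqrt n\,h^k=h^{-d/2}.
$$

Given the data, let $\varepsilon^*(x)$, $x\in\mathcal X$, be i.i.d. from the empirical distribution $\hat\nu$ of the centered residuals, and let $\hat f^*=\Pi(\hat f+\varepsilon^*)$. Define

$$
\Delta_{n,x}=h^{-k}\{\hat f(x)-f(x)\},\qquad\Delta^*_{n,x}=h^{-k}\{\hat f^*(x)-\hat f(x)\}.
$$

Let $H_{n,x}$ be the distribution function of $\Delta_{n,x}$, and $H^*_{n,x}$ the conditional distribution function of $\Delta^*_{n,x}$.

Since $K$ is a cone, we may take $\sigma=1$ in the proofs. We write $\operatorname{ave}_x$ for an average over $\mathcal X$, and $\|g\|_Q$ for the Euclidean norm of $g$ restricted to $Q$. Constants $C$ and $c$ do not depend on $n$ and may change from line to line.

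A *box* is a product $Q=I_1\times\dots\times I_d$ of sets of consecutive multiples of $1/m$. From now on $|I|$ and $|Q|$ denote numbers of points. If $|I|\ge2$, let $I^+$ be $I$ extended by $2k|I|$ points at each end. If $|I|=1$, let $I^+=I$. Put $Q^+=I_1^+\times\dots\times I_d^+$. The following two lemmas are proved in the Appendix.

**Lemma 3.1.** *If $Q^+\subset\mathcal X$ and $r=\max_j|I_j|/m$, then for all $g\in K$,*

$$
\max_Q|g-f|\le C\{r^k+|Q|^{-1/2}\|g-f\|_{Q^+}\}.
$$

**Lemma 3.2.** *There is a seminorm $[\,\cdot\,]$ on $\mathbb R^{\mathcal X}$ with the following properties.*

(i) *For all $\xi$ and all $g\in K$, $\;|\langle\xi,g-f\rangle|\le C[\xi](R+\|g-f\|)$.*

(ii) *If the coordinates of $\xi$ are i.i.d. with mean zero and variance $v$, then $E[\xi]^2\le CR^2v$, where $C$ depends only on $k$ and $d$.*

(iii) *The vector $\varepsilon$ can be coupled with a standard normal vector $Z$ so that $E[\varepsilon-Z]^2=o(R^2)$.*

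### 3.2. Reduction to normal errors

For independent standard normal vectors $Z$ and $Z^*$, define

$$
\hat g=\Pi(f+Z),\qquad\hat g^*=\Pi(\hat g+Z^*),\qquad\tilde g=\Pi(f+Z^*).
$$

**Proposition 3.3.** *We have*

$$
E\|\hat g-f\|^2+E\|\hat g^*-f\|^2\le CR^2.\tag{3.1}
$$

*Moreover, $\varepsilon,\varepsilon^*,Z,Z^*$ can be defined jointly so that $Z^*$ is independent of $(\varepsilon,Z)$, the conditional law of $\varepsilon^*$ given $(\varepsilon,Z)$ is its bootstrap law, $[\varepsilon^*]=O_P(R)$, and*

$$
\|\hat f-\hat g\|+\|\hat f^*-\hat g^*\|+\|\Pi(f+\varepsilon^*)-\tilde g\|=o_P(R).\tag{3.2}
$$

*Proof.* Let $\mu,\mu'\in K$, $g=\Pi(\mu+\xi)$ and $g'=\Pi(\mu'+\xi')$. By (2.1) and Lemma 3.2(i),

$$
\|g-\mu\|^2\le\langle\xi,g-\mu\rangle\le C[\xi](R+\|g-\mu\|+\|\mu-f\|).
$$

Therefore

$$
\|g-f\|\le C(R+[\xi]+\|\mu-f\|).\tag{3.3}
$$

The same two facts give

$$
\|g-g'\|^2\le\|\mu-\mu'\|\,\|g-g'\|+C[\xi-\xi'](R+\|g-f\|+\|g'-f\|).\tag{3.4}
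$$

Now (3.3) and Lemma 3.2(ii) yield (3.1) and $\|\hat f-f\|=O_P(R)$.

Let $W_2$ be the quadratic Wasserstein distance. As in Bickel and Freedman (1981) and Freedman (1981), $W_2(\hat\nu,\nu)\to0$ in probability. Indeed, the empirical law of the errors converges to $\nu$ in $W_2$. The empirical law of the residuals is within $n^{-1/2}\|\hat f-f\|=o_P(1)$ of it, and centering moves it by $o_P(1)$.

Couple $(\varepsilon,Z)$ as in Lemma 3.2(iii), and let $(\varepsilon',Z^*)$ be an independent copy. We may write $\varepsilon'(x)=\nu^{-1}(U_x)$, where $\nu^{-1}$ is the quantile function, the $U_x$ are i.i.d. uniform, and $(U,Z^*)$ is independent of $(\varepsilon,Z)$. Put $\varepsilon^*(x)=\hat\nu^{-1}(U_x)$.

Given $(\varepsilon,Z)$, the coordinates of $\varepsilon^*-\varepsilon'$ are i.i.d. with mean zero and variance $W_2^2(\hat\nu,\nu)$. By Lemma 3.2(ii), $[\varepsilon^*-\varepsilon']=o_P(R)$. Thus $[\varepsilon-Z]$ and $[\varepsilon^*-Z^*]$ are $o_P(R)$, and $[\varepsilon^*]=O_P(R)$. Apply (3.3) and (3.4) to the three terms of (3.2) in turn. ∎

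To pass from norms to values at design points, we use the following consequence of Jensen's inequality. If $\|V_n\|=o_P(R)$, then

$$
\operatorname{ave}_xE\min\{1,h^{-k}|V_n(x)|\}\le E\min\{1,\|V_n\|/R\}\to0.\tag{3.5}
$$

The next result takes the place of a continuous limit distribution. Let

$$
\bar\Delta_{n,x}=h^{-k}\{\hat g(x)-f(x)\},\qquad\omega_{n,x}(w)=\sup_aP\{a-w<\bar\Delta_{n,x}\le a\}.
$$

**Proposition 3.4.** $\displaystyle\lim_{w\downarrow0}\limsup_{n\to\infty}\operatorname{ave}_x\omega_{n,x}(w)=0.$

*Proof.* The idea is that the LSE follows a small, wide perturbation of the data.

Fix $s\in(0,1)$. Let $b$ be a smooth function with values in $[0,1]$, supported in $(0,1)^d$ and equal to 1 on a cube of volume greater than $1-s$. For $\lambda\ge1$, pack $N=\lfloor(\lambda h)^{-1}\rfloor^d$ cubes of side $\lambda h$ into $[0,1]^d$. Let $b_1,\dots,b_N$ be the copies of $b$ rescaled to these cubes, and put $u_j=b_j/\|b_j\|$. For fixed $\lambda$ and large $n$,

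$$
c\lambda^dh^{-2k}\le\|b_j\|^2\le2\lambda^dh^{-2k}\le2n/N,\qquad N\ge c\lambda^{-d}R^2 .
$$

In this proof the constants may depend on $b$, but not on $\lambda$.

The derivatives of order $k$ of $(\lambda h)^k\sum_j\pm b_j$ are bounded. By (A) or (B), there is a $c>0$ for which $f+c(\lambda h)^k\sum_j\pm b_j\in K$ for every choice of signs. Write $W=f+Z$ and $\rho(y)=y-\Pi y$. Since $\langle\rho(W),g-\hat g\rangle\le0$ for all $g\in K$,

$$
c(\lambda h)^k\sum_j|\langle\rho(W),b_j\rangle|\le\langle\rho(W),\hat g-f\rangle\le\langle Z,\hat g-f\rangle .
$$

The right side has expectation at most $CR^2$, by Lemma 3.2 and (3.1). With $\varphi_j(y)=\min\{1,|\langle\rho(y),u_j\rangle|\}$, it follows that

$$
N^{-1}\sum_jE\varphi_j(W)\le C\lambda^{d/2-k}.
$$

Let $D_j=\rho(W+su_j)-\rho(W)$. Since $\rho$ satisfies (2.1), we have $\|D_j\|\le s$ and $\|D_j\|^2\le s\langle u_j,D_j\rangle$. Therefore

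$$
\|D_j\|^2\le\varphi_j(W)+\varphi_j(W+su_j).
$$

The Cauchy–Schwarz inequality, applied with the likelihood ratio, gives $E\varphi_j(W+su_j)\le2\{E\varphi_j(W)\}^{1/2}$. Because $k>d/2$, we can now fix $\lambda$ so that $N^{-1}\sum_jE\|D_j\|^2\le s^3$ for all large $n$.

If $b_j(x)=1$, then

$$
\Pi(W+su_j)(x)-\hat g(x)=s/\|b_j\|-D_j(x).
$$

For such $x$, put $\pi(x)=P\{|D_j(x)|>s/(2\|b_j\|)\}$. By Chebyshev's inequality,

$$
\sum_x\pi(x)\le4s^{-2}\sum_j\|b_j\|^2E\|D_j\|^2\le8sn .
$$

Let $w=s/(3\lambda^{d/2})$, so that $wh^k\le s/(2\|b_j\|)$. The laws of $W$ and $W+su_j$ are within $s$ in total variation. Hence, for every $a$,

$$
P\{\bar\Delta_{n,x}\le a\}\le s+P\{\Pi(W+su_j)(x)\le f(x)+ah^k\}\le s+\pi(x)+P\{\bar\Delta_{n,x}\le a-w\}.
$$

So $\omega_{n,x}(w)\le s+\pi(x)$. For large $n$, at most $sn$ design points have $b_j(x)<1$ for all $j$. Thus $\limsup_n\operatorname{ave}_x\omega_{n,x}(w)\le10s$, and $s$ was arbitrary. ∎

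### 3.3. Bootstrapping from the LSE

For $t\in(0,1)^d$, let $x_n(t)$ be the design point obtained by rounding each coordinate of $t$ upward.

**Theorem 3.1.** *Assume (A) or (B).*

(i) *For every $\gamma>0$ there is a $c>0$ such that, for all large $n$, at least $(1-\gamma)n$ design points $x$ satisfy*

$$
\inf_GE\,d_L(H^*_{n,x},G)\ge c,
$$

*where the infimum is over all nonrandom distribution functions.*

(ii) *For Lebesgue almost every $t$, the sequence $H^*_{n,x_n(t)}$ has no nonrandom weak limit in probability, and $\|H^*_{n,x_n(t)}-H_{n,x_n(t)}\|_\infty$ does not tend to zero in probability.*

*Proof.* (i) Let

$$
v(y)=h^{-2k}E\{(\hat g-f)^2(y)+(\hat g^*-f)^2(y)\}
$$

on $\mathcal X$, and let $v=0$ elsewhere. For an integer $\lambda\ge1$, let $Q_\lambda(x)$ be the cube with lowest corner $x$ and $\lambda\lceil mh\rceil$ points on a side. Define

$$
V(x)=\sum_{\lambda\ge1}\lambda^{-2}|Q_\lambda(x)|^{-1}\sum_{y\in Q_\lambda(x)^+}v(y).
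$$

Interchanging the sums and using (3.1) gives $\operatorname{ave}_xV(x)\le C$.

Use the coupling of Proposition 3.3. By Markov's inequality, Proposition 3.4 and (3.5), there are $B<\infty$, $w>0$ and $\eta_n\to0$ such that, for large $n$, at least $(1-\gamma)n$ design points satisfy all of the following:

- (a) $x$ is at distance at least $1/B$ from the boundary of $[0,1]^d$;
- (b) $V(x)\le B$;
- (c) $\omega_{n,x}(w)\le1/2$;
- (d) $E\min\{1,h^{-k}(|\hat f-\hat g|+|\hat f^*-\hat g^*|)(x)\}\le\eta_n$.

Suppose that no $c>0$ works for these points. Then, along a subsequence, there are such points $x_n$ and nonrandom $G_n$ with $d_L(H^*_{n,x_n},G_n)\to0$ in probability. Put

$$
\bar\Delta_n=\bar\Delta_{n,x_n},\qquad\bar\Delta_n^*=h^{-k}\{\hat g^*(x_n)-\hat g(x_n)\}.
$$

Let $\bar H_n^*$ be the conditional law of $\bar\Delta_n^*$ given $Z$, which is also its law given $(\varepsilon,Z)$. By (d), $\bar\Delta_n^*-\Delta^*_{n,x_n}=o_P(1)$. Hence $d_L(\bar H_n^*,G_n)\to0$ in probability.

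We next bound the tails. Fix $\lambda$ and let $Q=Q_\lambda(x_n)$. By (a), $Q^+\subset\mathcal X$ for large $n$. For $g=\hat g$ or $g=\hat g^*$, Lemma 3.1 gives

$$
h^{-k}|g(x_n)-f(x_n)|\le C(\lambda^k+U),\qquad U=h^{-k}|Q|^{-1/2}\|g-f\|_{Q^+}.
$$

By (b), $EU\le\lambda\sqrt B$. The map $(Z,Z^*)\mapsto g$ is Lipschitz with constant $\sqrt2$, and $|Q|\ge\lambda^dh^{-2k}$. So $U$ is Lipschitz with constant $\sqrt2\lambda^{-d/2}$, and Gaussian concentration yields $P\{U>EU+\lambda^k\}\le\exp(-\lambda^{2k+d}/4)$. Consequently, with $C$ independent of $\lambda$,

$$
\limsup_nP\{|\bar\Delta_n|+|\bar\Delta_n^*|>C\lambda^k\}\le2\exp(-\lambda^{2k+d}/4).\tag{3.6}
$$

Both sequences are therefore tight. Along a further subsequence, $\bar\Delta_n$ and $\bar\Delta_n^*$ have unconditional limit laws $H$ and $G$. By (c), $H$ is nondegenerate. Taking expectations shows that $d_L(E\bar H_n^*,G_n)\to0$. So $G_n$ converges weakly to $G$, and $d_L(\bar H_n^*,G)\to0$ in probability.

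Theorem 2.3, with $M=\Pi$, now gives $G(-t)\ge\exp(-Ct^2)$ for large $t$. But (3.6) gives $G(-t)\le2\exp(-ct^{2+d/k})$ for large $t$. This contradiction proves (i).

(ii) For each large $n$, the set of $t$ for which $x_n(t)$ satisfies the inequality in (i) has measure at least $1-\gamma$. The set of $t$ for which this happens infinitely often then also has measure at least $1-\gamma$. Both assertions hold at every such $t$, since $d_L$ is bounded by the Kolmogorov distance. Let $\gamma\downarrow0$. ∎

## 4. A consistent bootstrap

We now generate the bootstrap sample from a smooth estimator $\check f\in C^k([0,1]^d)$, computed from the same data. The only requirement is that

$$
\text{the derivatives of order }k\text{ of }\check f-f\text{ tend to zero uniformly on }[0,1]^d,\text{ in probability.}\tag{4.1}
$$

With $\varepsilon^*$ as before, put

$$
\check\Delta^*_{n,x}=h^{-k}\{\Pi(\check f+\varepsilon^*)(x)-\check f(x)\}.
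$$

Let $\check H^*_{n,x}$ be its conditional distribution function and $\check q_x$ the corresponding quantile function. For $0<\alpha<1$, the bootstrap interval for $f(x)$ is

$$
\mathcal I_x=\bigl[\hat f(x)-h^k\check q_x(1-\alpha/2),\ \hat f(x)-h^k\check q_x(\alpha/2)\bigr].
$$

### 4.1. Consistency and coverage

**Theorem 4.1.** *Assume (A) or (B), and (4.1). Then:*

(i) $\operatorname{ave}_xE\|\check H^*_{n,x}-H_{n,x}\|_\infty\to0$;

(ii) $\operatorname{ave}_x|P\{f(x)\in\mathcal I_x\}-(1-\alpha)|\to0$;

(iii) *the fraction of design points for which $f(x)\in\mathcal I_x$ tends to $1-\alpha$ in probability.*

*Proof.* (i) By (4.1) and the strict positivity in (A) or (B), there are constants $\eta=\eta_n\to0$ such that, with probability tending to one,

$$
\check f-(1-\eta)f\in K\qquad\text{and}\qquad f-(1-\eta)\check f\in K .
$$

On this event the convex sets $\mathcal C=K-f$ and $\check{\mathcal C}=K-\check f$ both contain $0$, and

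$$
(1-\eta)\mathcal C\subset\check{\mathcal C},\qquad(1-\eta)\check{\mathcal C}\subset\mathcal C.\tag{4.2}
$$

The projections of $\varepsilon^*$ onto these sets are $p=\Pi(f+\varepsilon^*)-f$ and $\check p=\Pi(\check f+\varepsilon^*)-\check f$. By (4.2) and Lemma 3.2(i), each of $z=p$ and $z=\check p$ satisfies

$$
\|z\|^2\le\langle\varepsilon^*,z\rangle\le C[\varepsilon^*](R+\|z\|).
$$

So $\|z\|=O_P(R)$ and $\langle\varepsilon^*,z\rangle=O_P(R^2)$. By (4.2) again,

$$
\langle\varepsilon^*-p,(1-\eta)\check p-p\rangle\le0,\qquad\langle\varepsilon^*-\check p,(1-\eta)p-\check p\rangle\le0 .
$$

Adding these inequalities gives

$$
\|p-\check p\|^2\le\eta\{\langle\varepsilon^*-p,\check p\rangle+\langle\varepsilon^*-\check p,p\rangle\}=o_P(R^2).
$$

With (3.2), this shows that $\|\check p-(\tilde g-f)\|=o_P(R)$.

Let $\bar H_{n,x}$ be the law of $\bar\Delta_{n,x}$. The variable $\tilde\Delta_{n,x}=h^{-k}(\tilde g-f)(x)$ has this law and is independent of $(\varepsilon,Z)$. Hence, for each $w>0$,

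$$
\begin{aligned}
E\|\check H^*_{n,x}-\bar H_{n,x}\|_\infty&\le\omega_{n,x}(w)+P\{|\check\Delta^*_{n,x}-\tilde\Delta_{n,x}|\ge w\},\\
\|H_{n,x}-\bar H_{n,x}\|_\infty&\le\omega_{n,x}(w)+P\{|\Delta_{n,x}-\bar\Delta_{n,x}|\ge w\}.
\end{aligned}
$$

By (3.5), the averages of the two probabilities tend to zero. By Proposition 3.4, so do the averages of the left sides. This proves (i).

(ii) and (iii). Fix $a\in(0,1)$, and let $B_x$ denote either $1\{\Delta_{n,x}\le\check q_x(a)\}$ or $1\{\Delta_{n,x}<\check q_x(a)\}$. The indicator of coverage is a difference of two such variables. It therefore suffices to prove that

$$
\operatorname{ave}_x|EB_x-a|\to0\qquad\text{and}\qquad E|\operatorname{ave}_xB_x-a|\to0.\tag{4.3}
$$

Let $\bar q_x$ be the quantile function of $\bar H_{n,x}$. Fix $w>0$ and $0<\tau<\min(a,1-a)$. Let $\chi$ equal 1 on $(-\infty,0]$, equal 0 on $[w,\infty)$, and be linear in between. Put $\bar B_x=\chi\{\bar\Delta_{n,x}-\bar q_x(a)\}$, and define the event

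$$
A_x=\{\|\check H^*_{n,x}-\bar H_{n,x}\|_\infty\le\tau,\ |\Delta_{n,x}-\bar\Delta_{n,x}|<w\}.
$$

The proof of (i) shows that $\operatorname{ave}_xP(A_x^c)\to0$. On $A_x$ we have $\bar q_x(a-\tau)\le\check q_x(a)\le\bar q_x(a+\tau)$.

Now consider the events

$$
\{\bar\Delta_{n,x}\le\bar q_x(a-\tau)-w\}\qquad\text{and}\qquad\{\bar\Delta_{n,x}>\bar q_x(a+\tau)+w\}.
$$

Their probabilities are at least $a-\tau-\omega_{n,x}(w)$ and $1-a-\tau-2\omega_{n,x}(w)$. The variable $\bar B_x$ equals 1 on the first and 0 on the second, and so does $B_x$ when $A_x$ occurs. Thus

$$
E|B_x-\bar B_x|\le P(A_x^c)+2\tau+3\omega_{n,x}(w),\qquad|E\bar B_x-a|\le\tau+2\omega_{n,x}(w).
$$

Finally, $\operatorname{ave}_x\bar B_x$ is a Lipschitz function of $Z$ with constant $1/(wR)$, so its variance tends to zero. Let $n\to\infty$ and then $\tau,w\to0$. Proposition 3.4 gives (4.3). ∎

By (3.1), the second moments of the laws $\bar H_{n,x}$ are bounded on average. The proof of (i) therefore also shows that, at a design point chosen uniformly at random, $\mathcal I_x$ has length $O_P(n^{-k/(2k+d)})$.

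### 4.2. A choice of smooth estimator

Condition (4.1) can be met without further smoothness of $f$. Let $J=\lceil\log n\rceil$. For $j\in\{0,\dots,J\}^d$, let $c_j$ be the mean of the observations at design points within distance $h$ of $j/J$. Take the Bernstein polynomial

$$
\check f(t)=\sum_jc_j\prod_{i=1}^d\binom J{j_i}t_i^{j_i}(1-t_i)^{J-j_i}.
$$

Each $c_j$ has bias $O(h)$ and standard deviation $O(h^k)$, so $\max_j|c_j-f(j/J)|=O_P(J^dh)$. Replacing $c_j$ by $f(j/J)$ changes a derivative of order $k$ by at most $(2J)^k$ times this maximum, which is $o_P(1)$.

After the replacement, each derivative of order $k$ at $t$ is $1+O(1/J)$ times a binomial average of difference quotients of $f$. The binomial weights concentrate at $t$, uniformly in $t$. Uniform continuity of the derivatives of $f$ now gives (4.1).

## 5. Discussion

In the Gaussian model, bootstrapping from a convexly constrained or penalized fit can estimate only those sampling distributions that are close to normal. The reason is that the fit is a contraction. Isoperimetry forces quite different values of the statistic to occur at nearby samples, and nearby samples generate similar bootstrap experiments. An accurate bootstrap must nevertheless shift by the full change in the statistic. Only a normal law reconciles these requirements.

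Sen, Banerjee and Woodroofe (2010) attribute the failure for the Grenander estimator to the roughness of the NPMLE. Theorem 2.3 identifies a further obstacle in Gaussian regression. Let $S$ be the normalized isotonic estimator at a point, and let $T$ be the normalized value there of the function used for resampling. Chernoff's distribution has tails of order $\exp(-c|t|^3)$ [Groeneboom (1989)]. So no fit with a bounded Lipschitz constant in the data can reproduce it while $T$, after centering, has a nondegenerate limit. This holds however smooth the fitted function may be.

The results have limits. Theorem 2.1 uses normal errors in an essential way: with $M(y)=(y_1,0,\dots,0)$, $T(y)=y_1$ and $\theta=0$, the residual bootstrap consistently estimates a nonnormal error law. Sections 3 and 4 allow general errors because the LSE can be coupled to its Gaussian counterpart.

That coupling and the risk bound (3.1) hold in the Euclidean norm, which is why Theorems 3.1 and 4.1 allow exceptional points. The proofs also need $k>d/2$. They do not cover convex regression in four or more variables, or isotonic regression in two or more. We have not treated random designs or density estimation.

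## Appendix

In case (B) we identify $g\in K$ with any one of its convex extensions. For a side $I$ of a box, let $I'$ be $I$ extended by $|I|$ points at each end if $|I|\ge2$, and let $I'=I$ otherwise. Put $Q'=I_1'\times\dots\times I_d'$. In case (B), $Q'$ will mean the convex hull of this product.

**Proof of Lemma 3.1.** We first show that, for $g\in K$,

$$
\sup_{Q'}|g|\le C|Q|^{-1}\sum_{y\in Q^+}|g(y)|.\tag{A.1}
$$

Consider one coordinate, with $l=|I|\ge2$, and hold the others fixed. Every divided difference of $g$ of order $k$ is nonnegative. In case (B) this is convexity. In case (A) it holds because a divided difference at design points is a convex combination of divided differences at consecutive design points.

Let $B_j$, $1\le j\le k$, be $I$ shifted to the left by $2jl$ points, and let $B_0$ be $I$ shifted to the right by $2l$ points. These blocks lie in $I^+$ and outside $I'$, and they are separated by at least $l$ points. If $P$ is the polynomial of degree less than $k$ that interpolates $g$ at $y_1,\dots,y_k$, then

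$$
g(x)-P(x)=g[y_1,\dots,y_k,x]\prod_j(x-y_j).
$$

Taking one node from each of $B_1,\dots,B_k$ gives $g\ge P$ on $I'$. Taking one from each of $B_0,\dots,B_{k-1}$ gives $g\le P$ there. In both cases, separation of the nodes implies that $|P|\le C\sum_j|g(y_j)|$ on $I'$. Averaging over the choices of nodes proves (A.1) in one coordinate. Apply this bound to the coordinates in turn to obtain (A.1).

Let $p$ be the Taylor polynomial of $f$ of degree $k-1$ at a point of $Q$. Then $g-p\in K$, and $|f-p|\le Cr^k$ on the convex hull of $Q^+$. By (A.1) and the Cauchy–Schwarz inequality,

$$
\sup_{Q'}|g-p|+\sup_{Q'}|f-p|\le C\{r^k+|Q|^{-1/2}\|g-f\|_{Q^+}\}.\tag{A.2}
$$

The lemma follows. ∎

**Proof of Lemma 3.2.** We use boxes that shrink geometrically toward the boundary. Similar decompositions appear in entropy bounds for convex functions [Guntuboyina and Sen (2013), Kur et al. (2020)].

*The partition.* Let $\ell$ be the power of two with $mh\le\ell<2mh$. Consider dyadic intervals $\{jl+1,\dots,(j+1)l\}\subset\{1,\dots,m\}$, where $l\le\ell$ is a power of two. Call such an interval admissible if $l=1$, or if at least $4kl$ points of $\{1,\dots,m\}$ lie on each side of it. The maximal admissible intervals partition $\{1,\dots,m\}$.

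A maximal interval of length $l<\ell$ lies within $Cl$ of an end, because its parent is not admissible. So there are at most $C$ intervals of each such length. If also $l\ge2$, every point of $I^+$ is at distance between $2kl$ and $Cl$ from the nearer end. It follows that each point belongs to at most $C$ of the sets $I^+$.

Dividing by $m$ and taking products gives a partition $\mathcal Q$ of $\mathcal X$ into boxes with $Q^+\subset\mathcal X$. The sets $Q^+$ have bounded overlap, and the number of boxes is at most $(h^{-1}+C\log n)^d\le CR^2$. All but $o(R^2)$ of the boxes are cubes with $\ell$ points on a side. We call these *full*.

*The seminorm.* Let $\mathcal G_Q$ consist of the restrictions to $Q$ of those $g\in K$ with $|g|\le1$ on $Q'$. Define

$$
[\xi]_Q=|Q|^{-1/2}\sup_{g\in\mathcal G_Q}\Bigl|\sum_{x\in Q}\xi(x)g(x)\Bigr|,\qquad[\xi]^2=\sum_{Q\in\mathcal Q}[\xi]_Q^2 .
$$

(i) On each box write $g-f=(g-p)-(f-p)$, and use (A.2) with $r\le2h$. This gives

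$$
|\langle\xi,g-f\rangle|\le C\sum_Q[\xi]_Q\bigl(|Q|^{1/2}h^k+\|g-f\|_{Q^+}\bigr).
$$

Now use the Cauchy–Schwarz inequality, the identity $\sum_Q|Q|h^{2k}=R^2$, and bounded overlap.

(ii) We claim that, for every probability measure $\pi$ on $Q$ and $0<\eta\le1$, the covering numbers of $\mathcal G_Q$ satisfy

$$
\log N(\eta,\mathcal G_Q,L_2(\pi))\le C\eta^{-3/2}.\tag{A.3}
$$

In case (A), the first differences of a member of $K$ change sign at most $k-1$ times. Members of $\mathcal G_Q$ therefore have total variation at most $2k$, and are differences of uniformly bounded monotone functions. Such functions have entropy at most $C/\eta$, uniformly in $\pi$ [van der Vaart and Wellner (1996), Theorem 2.7.5].

In case (B), drop the singleton coordinates and divide each remaining coordinate by $|I_j|/m$. Members of $\mathcal G_Q$ are then restrictions of uniformly bounded, uniformly Lipschitz convex functions on a unit cube of dimension at most $d\le3$. These have entropy at most $C\eta^{-d/2}$ in the supremum norm [Bronshtein (1976)]. This proves (A.3).

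Symmetrize with independent random signs and condition on $\xi$. Dudley's entropy inequality [van der Vaart and Wellner (1996), Section 2.2], with $\pi(x)$ proportional to $\xi(x)^2$, bounds the conditional second moment of the supremum by $C\|\xi\|_Q^2$. Hence

$$
E[\xi]_Q^2\le Cv.\tag{A.4}
$$

Summing over the boxes proves (ii).

(iii) We couple independently on the different boxes. By (A.4), the boxes that are not full contribute $o(R^2)$. It remains to make $E[\varepsilon-Z]_Q^2\to0$ on a full cube. The same construction serves for all full cubes.

Let $J$ be a power of two, and divide $Q$ into $J^d$ equal subcubes. Let $\mathsf P$ be the projection that averages over each subcube. The variation and Lipschitz bounds above give $|Q|^{-1}\|g-\mathsf Pg\|_Q^2\le C/J$ for $g\in\mathcal G_Q$. Also,

$$
[\varepsilon-Z]_Q\le\|\mathsf P(\varepsilon-Z)\|_Q+[\varepsilon-\mathsf P\varepsilon]_Q+[Z-\mathsf PZ]_Q.\tag{A.5}
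$$

Suppose that $\xi$ has i.i.d. centered coordinates that are bounded or normal. Dudley's inequality for the class $\{g-\mathsf Pg:g\in\mathcal G_Q\}$, together with (A.3), gives

$$
E[\xi-\mathsf P\xi]_Q^2\le C_\xi\Bigl(\int_0^{C/\sqrt J}\eta^{-3/4}\,d\eta\Bigr)^2\le C_\xi'J^{-1/4}.
$$

For general i.i.d. centered coordinates of variance $v$, the vector $\mathsf P\xi$ is the conditional expectation of $\xi$ given the subcube sums. Jensen's inequality and (A.4) then give $E[\xi-\mathsf P\xi]_Q^2\le Cv$. Split $\varepsilon$ into a bounded centered part and a centered part of small variance. It follows that the last two terms of (A.5) tend to zero in $L_2$ as $J\to\infty$, uniformly in $\ell\ge J$.

For fixed $J$, the number of points in each subcube tends to infinity. By the central limit theorem and equality of second moments, the normalized sum of $\varepsilon$ over a subcube converges in $W_2$ to the standard normal law. Couple it optimally with the normalized sum of $Z$, and generate the coordinates from their conditional laws given the sums. Doing this independently on the subcubes gives $E\|\mathsf P(\varepsilon-Z)\|_Q^2\to0$. Letting $J$ grow sufficiently slowly with $n$ completes the proof. ∎
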